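# Solving and Differentiating Through Shortest Paths with a Fixed Projection: Nearly Tight Bounds at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

DYS-Net solves a regularized linear program by alternating a precomputed affine projection with a coordinatewise nonlinearity. We ask how few projections such a layer can use on the shortest path problem. We allow any scheme which, in each round, applies the projection and one global sum to $B\ge\log_2 n$ bits of accuracy, and performs unlimited computation between adjacent edges. On the square grid with $n$ edges, $\Omega(n^{1/4}/B^{3/2})$ rounds are needed to reach relative error $1/4$, even for 0–1 costs. The backward pass is about as hard. On an explicit family of labels, with the forward solution known, $K$ rounds give expected squared cosine $O(K^2B^3\log n/\sqrt n)$ with the true gradient. Jacobian-free backpropagation attains $\Omega(1/\sqrt n)$ on this family in one round. At logarithmic precision the exponent $1/4$ is optimal in this model, both for the gradient and for polynomially bounded integer costs with a unique shortest path. Over all acyclic graphs, the forward exponent is $1/2$.

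## 1 Introduction

Routing decisions are often learned from examples. A network predicts edge costs $w$ from contextual data, and an optimization layer converts them into a route

$$x_\gamma(w)\triangleq\operatorname*{argmin}_{Ax=b,\ x\ge0}\ w^\top x+\frac\gamma2\|x\|^2. \tag{1}$$

Training requires solving and differentiating (1) many times. McKenzie, Wu Fung and Heaton (2024) make this affordable with DYS-Net, which factors $A$ once, offline. Its forward pass is Davis–Yin splitting (DYS), with one projection onto $\{Ax=b\}$ per iteration. Its backward pass is Jacobian-free backpropagation (JFB), with one projection in total. They prove an $O(1/K)$ bound on the squared step length after $K$ iterations and give conditions for descent. Their scaling benchmark, and our running example, is the shortest path problem on a $k\times k$ grid.

How much can this design be improved? One could accelerate the iteration, learn its step sizes, replace the ReLU by a trained network, or backpropagate with a Krylov method. Locality does not limit these modifications, because the projection is a dense matrix that couples distant edges in one step. One might therefore hope for a layer of polylogarithmic depth.

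**Contribution.** We determine the best possible depth, up to logarithmic factors, in a model containing the numerically stable versions of all these modifications (Definition 1). At logarithmic precision, we show the following.

▷ The forward pass on the grid needs $\tilde\Omega(\sqrt k)$ rounds. On worst-case acyclic graphs with $n$ edges it needs $\tilde\Omega(\sqrt n)$.

▷ A backward pass on the grid needs $\tilde\Omega(\sqrt k)$ rounds to achieve any constant correlation with the gradient. On our hard family, polylogarithmically many rounds improve the root-mean-square correlation of JFB by at most a polylogarithmic factor.

▷ All three bounds are attained in the model, the forward ones for polynomially bounded integer costs with a unique shortest path.

## 2 Preliminaries

**LP Formulation.** Let $G=(V,E)$ be a connected acyclic digraph with $n$ edges and a path from $s$ to $t$. Its incidence matrix is given by $(A^\top u)_e=u_{\mathrm{head}(e)}-u_{\mathrm{tail}(e)}$, and $b=\mathbf 1_t-\mathbf 1_s$. The feasible set of (1) is the convex hull of the $s$–$t$ paths. The projection onto $\{Ax=b\}$ is $z\mapsto Pz+A^\dagger b$, where

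$$P\triangleq I-A^\dagger A.$$

The grid $G_k$ has vertices $(i,j)\in\{1,\dots,k\}^2$, with $i$ the row and $j$ the column. Edges point right and down, $s=(1,1)$, $t=(k,k)$ and $n=2k(k-1)$. We write $c,C$ for positive absolute constants, hide polylogarithmic factors with tildes, and take $k$ and $n$ sufficiently large.

Call $w$ *admissible* if it is a nonnegative integer vector with a unique shortest path $x^\star$. Every other path $x$ then satisfies $(w+\gamma x^\star)^\top(x-x^\star)\ge1-\gamma\|x^\star\|^2$. Hence $x_\gamma(w)=x^\star$ for $\gamma\le1/n$, and on the grid for $\gamma\le1/(2k)$.

**Argmin Differentiation.** For $S\subseteq E$, let $D=\operatorname{diag}(\mathbf 1_S)$. Let $P_S$ be the orthogonal projection onto the *circulations on $S$*, meaning the vectors in $\operatorname{Null}(A)$ supported on $S$. If the support $S$ of $x_\gamma$ is constant near $w$, then $\partial x_\gamma/\partial w=-P_S/\gamma$. For a label path $x^\circ$, put $r=x_\gamma(w)-x^\circ$. The gradient of $\frac12\|r\|^2$ in $w$, and its JFB surrogate with step size $\alpha$, are

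$$g=-\gamma^{-1}P_Sr,\qquad p_{\mathrm{JFB}}=-\alpha PDr. \tag{2}$$

**Model of Computation.**

**Definition 1.** In a *$K$-round scheme of precision $B$*, with integers $K\ge1$ and $B\ge\log_2n$, each edge holds a state. Initially this is its own input and a shared random seed. In each round:

1. Each edge $e$ computes $v_e,v'_e\in[-1,1]$ from its state.
2. Each edge $e$ appends to its state the previous states of all edges sharing an endpoint with it, and the two numbers
$$(Pv)_e+\xi_e\qquad\text{and}\qquad\sum_{f\in E}v'_f+\xi_0.$$

The errors $\xi$ are fresh, independent and uniform on $[-2^{-B},2^{-B}]$. Finally, each edge computes an output from its state. All computations are arbitrary measurable functions, which may depend on $G$, the edge and the round.

After rescaling, this covers methods built from the projection, coordinatewise maps, products with $A$ and $A^\top$, and inner products, provided they tolerate errors of this size. Examples are momentum, Anderson acceleration, learned unrolled solvers, Neumann series and Krylov methods. Some limit on precision is necessary, since one exact sum could encode the whole input.

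**Limits of the Model.** The projection is fixed, so methods that reweight and refactor $A$, such as interior point methods, are not covered. Neither are arbitrary dense layers. Our bounds are asymptotic and give no useful number at $k=100$. Our upper bounds use the unlimited local computation and message size, and are not practical algorithms.

## 3 Related Works

**Lower bounds for splitting.** The slow examples of Davis and Yin (2017) and Nguyen et al. (2025) concern particular iterations on specially designed problems. Ouyang and Xu (2021) treat general first-order methods, but their oracle multiplies by $A$ and does not project. We know of no earlier bound for all schemes that have the projection onto a fixed, fully known flow system.

**Approximate backpropagation.** Fung et al. (2022), Bolte et al. (2023) and, for DYS, Li et al. (2026) give guarantees for one-step differentiation. Theorem 5 limits every backward pass in our model.

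**Message passing.** Das Sarma et al. (2012) prove $\tilde\Omega(\sqrt n)$ bounds for distributed shortest paths with short messages, and Loukas (2020) transfers them to graph networks of bounded width. We borrow the moving-cut simulation and the encoding of set disjointness by parallel paths from Das Sarma et al. Augustine et al. (2020) combine unlimited local messages with limited global ones. Forster et al. (2021) bound the cost of solving Laplacian systems, and Ravi (2026) gives locality bounds for networks on power grids. These bounds do not allow a Laplacian solve in each round, which is what $P$ provides.

**Multiscale methods.** Far-field blocks of elliptic inverses have low numerical rank (Bebendorf and Hackbusch, 2003). Lemma 7 is a graph version, proved by a cutoff argument in the style of Målqvist and Peterseim (2014). The exponent $1/4$ is familiar from data movement on pyramid computers (Miller and Stout, 1987); our proofs show that $P$ behaves much like such a machine. Our upper bounds use vertex sampling (Ullman and Yannakakis, 1991), compressed boundary distances with rescaling (Klein and Subramanian, 1993), and nested dissection with sparsified Schur complements (see Dong et al., 2022).

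## 4 The Depth of Projection Layers

Full proofs are in Appendix A.

**The Forward Pass.** Here edge $e$ receives $w_e$. A scheme *solves* an admissible $w$ if its output satisfies $\|\hat x-x^\star\|\le\frac14\|x^\star\|$ with probability at least $3/4$.

**Theorem 2.** *A scheme on $G_k$ that solves every admissible $w\in\{0,1\}^E$ has $K\ge c\sqrt k/B^{3/2}$. If it does not use $P$, then $K\ge ck/B$.*

The idea is that one projection carries only $\tilde O(k/R)$ bits across a strip of width $R$. Two players simulate the scheme from opposite sides of the grid, each giving up a strip of width $R\approx k/K$ per round. They exchange $\tilde O(K^2)$ bits in total, while finding the path requires $\Omega(k)$.

DYS itself needs no assumption on precision. It iterates $z\mapsto T(z)$ and returns $z_+=\operatorname{ReLU}(z)$, where

$$T(z)=z-z_++P\big((2-\alpha\gamma)z_+-z-\alpha w\big)+A^\dagger b.$$

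**Corollary 3.** *Let $0<\gamma\le1/(2k)$ and $0<\alpha<2/\gamma$. If $K$ exact DYS iterations from $z=0$ reach relative error $1/5$ for every admissible 0–1 cost on $G_k$, then $K\ge c\sqrt k/\log^{3/2}(k+\alpha)$.*

Other graphs are harder.

**Theorem 4.** *There are acyclic graphs with arbitrarily large $n$ on which solving every admissible 0–1 cost requires $K\ge c\sqrt n/B^2$. Conversely, fix $c_0\ge1$. On every graph as in Section 2, a scheme with $O(\sqrt n\log^2n)$ rounds solves all admissible costs bounded by $n^{c_0}$, without using $P$.*

**The Backward Pass.** We now fix $w$ in advance, so the scheme may depend on the exact primal and dual solutions. Edge $e$ receives its entry of the label. We set $\cos(0,g)=0$.

**Theorem 5.** *For every $\gamma>0$ there are a cost $w\ge0$ on $G_k$, near which $x_\gamma$ has constant support, and a distribution of label paths with the following properties. The output $p$ of any $K$-round scheme of precision $B$ satisfies*

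$$\mathbb E\cos^2(p,g)\le\frac{CK^2B^3\log k}{k}.$$

*For every label in the distribution, $g\ne0$ and $\cos(p_{\mathrm{JFB}},g)\ge c/\sqrt k$.*

Thus JFB can be nearly orthogonal to the gradient, and no backward pass of polylogarithmic depth and precision in the model repairs this.

**Matching Schemes.** By Theorem 2, a scheme with $\tilde O(\sqrt k)$ rounds must use the projection. We use it as a communication channel between distant edges.

**Theorem 6.** *Fix $c_0\ge1$ and let $B\ge3\log_2k$. There are deterministic schemes on $G_k$ with $\tilde O(\sqrt k)$ rounds, correct for all errors of size at most $2^{-B}$, that*

*(a) output $x^\star$ for every admissible cost bounded by $k^{c_0}$;*

*(b) output $P_Sr$ to Euclidean accuracy $k^{-c_0}$, given any $S\subseteq E$ and $r\in[-1,1]^E$ coordinatewise.*

By (2), part (b) computes the gradient from the forward solution wherever the support is locally constant.

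## 5 Conclusions

In our model at logarithmic precision, the precomputed projection reduces the depth of a grid shortest path layer from $\tilde\Theta(k)$ to $\tilde\Theta(\sqrt k)$. An accurate backward pass has the same cost, and on worst-case graphs the projection saves at most logarithmic factors in the forward pass. We leave open whether a practical iteration attains the grid bound, and what the forward complexity is when $\gamma$ is large enough to make the solution fractional.

## Appendix A: Proofs

We use three published results, in addition to the nonexpansiveness of $T$ for $0<\alpha<2/\gamma$ (Davis and Yin, 2017).

* **Disjointness** (Razborov, 1992). Suppose Alice holds $X\subseteq\{1,\dots,k\}$ and Bob holds $Y\subseteq\{1,\dots,k\}$. Distinguishing $|X\cap Y|=0$ from $|X\cap Y|=1$ with error at most $1/3$ takes $\Omega(k)$ bits, even with shared randomness.
* **Distance labels** (Thorup, 2004). A planar digraph with $\nu$ vertices and costs in $\{0,\dots,W\}$ has vertex labels of $(\varepsilon^{-1}\log(\nu W))^{O(1)}$ bits such that two labels alone determine a number between the directed distance and $1+\varepsilon$ times it. Distances $\infty$ and $0$ are recognized by his reachability labels for the graph and its zero-cost subgraph.
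* **Sparsifiers** (Batson et al., 2012). For $0<\varepsilon<1$, every weighted Laplacian $L$ on $\nu$ vertices admits a weighted Laplacian $\hat L$ with $O(\nu/\varepsilon^2)$ edges and $L\preceq\hat L\preceq(1+\varepsilon)L$.

### A.1 What one projection can transmit

A *level function* is a map $\phi:V\to\mathbb R$ that changes by at most $1$ along each edge, and changes along at most four edges at each vertex. Write $\phi(e)$ for its average over the endpoints of $e$. For $h\ge1$, an *$h$-partition* divides $V$ into cells $Q$ on which $\phi$ varies by at most $2h$ and

$$\sum_{a\in Q}u_a^2\le h^2\sum_{e\subseteq Q}(A^\top u)_e^2\quad\text{whenever }\sum_{a\in Q}u_a=0. \tag{3}$$

**Lemma 7.** *Let $J\ge1$ be an integer and $R=8hJ$. Suppose at most $N$ cells of an $h$-partition meet $\{a\le\phi\le a+R\}$. The space of vectors supported on $\{\phi(e)<a\}$ has a subspace $\mathcal N$ of dimension at most $N$ such that every $v\perp\mathcal N$ in this space satisfies*

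$$\sum_{\phi(e)\ge a+R}(Pv)_e^2\le2^{-J}\|v\|^2.$$

*Proof.* Put $u=(A^\top)^\dagger v$ and $f=A^\top u=v-Pv$. Choose $\mathcal N$ so that $v\perp\mathcal N$ means $u$ sums to zero on each of the cells in question. Let $\mathcal E(\tau)=\sum_{\phi(e)\ge\tau}f_e^2$.

Fix $\tau=a+8hi$ with $0\le i<J$, and put $\Delta=\mathcal E(\tau)-\mathcal E(\tau+8h)$. Let $\eta$ be $(\phi-\tau-3h)/(2h)$ clipped to $[0,1]$. It vanishes at both ends of every edge in the support of $v$. Since $A(v-f)=0$,

$$0=\langle v,A^\top(\eta u)\rangle=\langle f,A^\top(\eta u)\rangle=\sum_e\bar\eta_ef_e^2+\sum_ef_e\bar u_e(A^\top\eta)_e,$$

where bars denote endpoint averages. The first sum is at least $\mathcal E(\tau+8h)$.

Let $F$ be the set of edges along which $\eta$ changes. Their endpoints have levels in $(\tau+2h,\tau+6h)$, so the cells containing them have levels in $(\tau,\tau+8h)$. Thus $\sum_Ff_e^2\le\Delta$. Each vertex meets at most four edges of $F$, so (3) gives $\sum_F\bar u_e^2\le2h^2\Delta$. By Cauchy–Schwarz,

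$$\mathcal E(\tau+8h)\le\frac1{2h}\sqrt\Delta\,\sqrt{2h^2\Delta}\le\Delta.$$

Hence $\mathcal E(\tau+8h)\le\mathcal E(\tau)/2$. Iterate, using $\|f\|\le\|v\|$ and the fact that $Pv=-f$ off the support of $v$. ∎

**Lemma 8.** *Let $K\le n$ and $R=96hB$. Suppose every slab $\{\tau\le\phi\le\tau+R\}$ meets at most $N$ cells of an $h$-partition. Suppose Alice knows the inputs on $\{\phi(e)\le a+2KR\}$ and Bob those on $\{\phi(e)\ge a\}$. With shared randomness and $O(KNB)$ bits of communication, Bob can sample the outputs on $\{\phi(e)\ge a+KR\}$ to total variation distance $4/n^2$.*

*Proof.* After $r$ rounds, Alice will hold the states on $\{\phi(e)\le\alpha_r\}$ and Bob those on $\{\phi(e)\ge\beta_r\}$, where $\alpha_r=a+(2K-r)R$ and $\beta_r=a+rR$. The seed and the errors come from the shared randomness.

In the next round, write $v=v^-+v^0+v^+$, with supports at levels below $\beta_r$, in $[\beta_r,\alpha_r]$, and above $\alpha_r$. Both players know $v^0$. Apply Lemma 7 at level $\beta_r$ with $J=12B$. Alice sends a vector $\tilde v^-\in\mathcal N$ within $2^{-5B}$ of the projection of $v^-$ onto $\mathcal N$. This takes $O(NB)$ bits because $\|v\|\le2^B$. Define

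$$y^-_e=\begin{cases}(Pv^-)_e&\text{if }\phi(e)<\beta_{r+1},\\(P\tilde v^-)_e&\text{otherwise.}\end{cases}$$

Then $\|y^--Pv^-\|_\infty\le2\cdot2^{-5B}$. Alice knows all of $y^-$, and Bob knows it on his new region. Define $y^+$ symmetrically, using $-\phi$ and a message from Bob.

The players use $y^-+Pv^0+y^+$ in place of $Pv$. For the global sum they exchange two partial sums rounded to accuracy $2^{-5B}$. Adjacent edges differ in level by at most $1$, so each player can update all states in the new region, and they agree on the overlap.

The simulated process differs from the true one by shifting each of $(n+1)K$ numbers by at most $4\cdot2^{-5B}$ before its fresh error is added. Each shift costs at most $2\cdot2^{-4B}\le2n^{-4}$ in total variation. Coupling round by round proves the claim. ∎

On $G_k$ we take $\pm\phi(i,j)$ to be $j$ or $j-i/2-2$. Tile the grid by $h\times h$ blocks, truncated at the boundary. A block with more than one vertex has spectral gap at least $4\sin^2(\pi/2h)\ge h^{-2}$, so this is an $h$-partition. A slab meets $O(B)$ blocks in each band of $h$ rows, so $N=O(kB/h)$. Choosing $h=\lfloor d/(192KB)\rfloor$ gives the following.

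**Corollary 9.** *For these level functions, let $192KB\le d\le k$. Suppose Alice knows the inputs on $\{\phi(e)\le a+d\}$ and Bob those on $\{\phi(e)\ge a\}$. Then Bob can sample the outputs on $\{\phi(e)\ge a+d/2\}$, to total variation distance $4/n^2$, using $O(K^2B^3k/d)$ bits.*

### A.2 The forward pass

**Proof of Theorem 2.** Given $X,Y\subseteq\{1,\dots,k\}$, assign cost $1$ to

* the vertical edges in columns $2,\dots,k-1$;
* the first horizontal edge of row $i$, if $i\notin X$;
* the last horizontal edge of row $i$, if $i\notin Y$.

All other edges cost $0$. Zero-cost paths correspond bijectively to elements of $X\cap Y$, so the cost is admissible when $|X\cap Y|=1$.

We may assume $192KB\le k-3$, as otherwise the bound holds. Apply Corollary 9 with $\phi=j$, $a=2$ and $d=k-3$. After $O(K^2B^3)$ bits, Bob has the outputs on the last $\lfloor k/2\rfloor\ge k/3$ horizontal edges of every row. He finds the row $i$ whose indicator on these edges is nearest to the output. The players check whether $i\in X\cap Y$, using $O(\log k)$ more bits.

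This protocol never errs on disjoint sets. Suppose $|X\cap Y|=1$. Distinct row indicators are at least $2\sqrt{k/6}$ apart, while $\frac14\|x^\star\|<\sqrt{k/8}$. So Bob finds the common element with probability at least $3/4-4/n^2\ge2/3$. The disjointness bound gives $K^2B^3=\Omega(k)$.

If $P$ is not used, the players retreat one column per round and exchange only partial sums. Then either $2K>k-3$ or $KB=\Omega(k)$. ∎

**Proof of Corollary 3.** Assume $K\le k$, and perturb each iteration by a vector of norm at most $1/(20k)$. Since $T$ is nonexpansive, the output changes by at most $1/20$. Since $\|T(0)\|\le\sqrt{2k}+\alpha\sqrt n$, all perturbed iterates and all arguments of $P$ have norm $(k+\alpha)^{O(1)}$. After rescaling, DYS therefore gives a scheme of precision $O(\log(k+\alpha))$ with relative error at most $1/5+1/20=1/4$. Apply Theorem 2. ∎

**Proof of Theorem 4.** Take $m$ directed rows $(i,1)\to\dots\to(i,m)$ and hubs $o_1=s,o_2,\dots,o_m=t$. Add the edges $s\to(i,1)$, the edges $(i,j)\to o_j$ for $j\ge2$, and $o_j\to o_{j+1}$ for $2\le j<m$. Then $n=\Theta(m^2)$.

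Edges entering $o_2,\dots,o_{m-1}$ cost $1$. The first and last edges of each row encode $X$ and $Y$ as before, and the rest cost $0$. Again, zero-cost paths correspond to $X\cap Y$.

Let $\phi=j$ on column $j$ and its hub. These vertices form a star, whose spectral gap is $1$, so the stars are a $1$-partition with $N\le97B$. If $192KB\le m-3$, Lemma 8 and the decoding above solve disjointness with $O(KB^2)$ bits. In either case $K\ge cm/B^2$.

For the converse, let $q=\lceil\sqrt n\rceil$. Using the seed, sample each vertex with probability $3\ln n/q$, and add $s$ and $t$. With probability $1-o(1)$ there are $O(q\log n)$ sampled vertices, and consecutive ones on the shortest path are at most $q$ edges apart.

In $O(q)$ rounds each edge learns all costs within $2q$ hops. Join sampled vertices by auxiliary edges representing cheapest paths of at most $q$ edges, and run Dijkstra's algorithm on them. Each sampled vertex knows its incoming auxiliary edges. The next vertex, its distance and its predecessor are announced by binary search, using $O(\log n)$ global sums of bits. The resulting auxiliary path expands to $x^\star$, and each edge can decide locally whether it lies on that expansion. ∎

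### A.3 The backward pass

**Proof of Theorem 5.** *The support.* Let $m=\lfloor(k-2)/2\rfloor$ and $\lambda=k-2$. For $1\le i\le m$, join $(2i,2)$ to $(2i+1,k-1)$ by two branches of $\lambda$ edges. Branch $U_i$ takes its downward step last, and $V_i$ takes it first. Extend each branch to an $s$–$t$ path that descends column $1$, steps right, follows the branch, steps right and descends column $k$. Let $S$ be the union of these $2m$ paths, and put $\chi_i=\mathbf 1_{U_i}-\mathbf 1_{V_i}$.

A circulation on $S$ is constant on each branch. Its $2m$ branch values sum to zero, by conservation across a vertical cut. They also determine it, because the other edges of $S$ form a forest. Thus differences of the $2m$ paths span the circulations on $S$.

*The cost.* Put $\varrho=2+\lambda/2$, define $\theta>0$ by $\cosh\theta=1+2/\varrho$, and set

$$J_i=\frac12+\frac{\sinh(\theta(i-m/2))}{2\sinh(\theta m/2)},\qquad I_i=J_i-J_{i-1}>0.$$

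Let $x^{\mathrm{el}}$ send $I_i/2$ along each of the two paths with index $i$. It is a unit flow, since $J_0=0$ and $J_m=1$, and it is orthogonal to every $\chi_i$. Its sums along paths of index $i+1$ and $i$ differ by

$$\varrho(I_{i+1}-I_i)+2(1-J_i)-2J_i=0.$$

Hence $P_Sx^{\mathrm{el}}=0$. Let $x^{\mathrm{av}}$ be the average of the $2m$ paths, and define

$$\bar x=(1-k^{-2})x^{\mathrm{el}}+k^{-2}x^{\mathrm{av}},\qquad w=\mathbf 1_{E\setminus S}+\gamma(\mathbf 1-\bar x).$$

Then $\bar x\ge k^{-3}$ on $S$ and $\|P_S\bar x\|\le2k^{-3/2}$.

For a small perturbation $\Delta$, the point $x'=\bar x-P_S\Delta/\gamma$ is feasible with support $S$, and

$$w+\Delta+\gamma x'=\mathbf 1_{E\setminus S}+\gamma\mathbf 1+(I-P_S)\Delta.$$

The vector $\mathbf 1$ is $A^\top$ applied to the potential $i+j$. On $S$, the last term agrees with $A^\top y$ for some $y$ linear in $\Delta$. Modulo $\operatorname{Range}(A^\top)$, the right side is therefore zero on $S$ and positive off $S$. These are the KKT conditions, so $x_\gamma(w+\Delta)=x'$ and the support is locally constant.

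*The labels.* Let $\sigma$ be uniform on $\{\pm1\}^m$. The path $x^\sigma$ runs right to $(1,3)$ and down to $(2,3)$. For $i=1,\dots,m$, starting at $(2i,i+2)$, it moves right-down-down if $\sigma_i=1$ and down-right-down otherwise. It then descends to row $k$ and runs right to $t$.

This path meets $S$ in exactly one edge for each $i$, which lies in $U_i$ if $\sigma_i=1$ and in $V_i$ otherwise. Its inner product with a circulation having branch values $a_i,b_i$ is $\frac12\sum_i\sigma_i(a_i-b_i)$, because $\sum_i(a_i+b_i)=0$. With $\chi^\sigma=\sum_i\sigma_i\chi_i$, this gives

$$P_Sx^\sigma=\frac{\chi^\sigma}{2\lambda},\qquad\gamma g=\frac{\chi^\sigma}{2\lambda}-P_S\bar x,\qquad\|\chi^\sigma\|^2=2\lambda m.$$

So $\|\gamma g\|\ge c$, and the angle between $g$ and $\chi^\sigma$ is $O(k^{-3/2})$. Since $P_SPD=P_S$, equation (2) yields

$$\cos(p_{\mathrm{JFB}},g)=\frac{\|P_Sr\|}{\|PDr\|}\ge\frac{\|\gamma g\|}{\|r\|}\ge\frac c{\sqrt k}.$$

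*The bound.* Let $\phi(i,j)=j-i/2-2$. All edges have $|\phi(e)|<k$, and those whose input depends on $\sigma$ have $|\phi(e)|<1$. Put $d_0=192KB$. Divide the edges into $O(\log k)$ zones: the central zone $\{|\phi(e)|<d_0\}$, and the zones $\{d\le\pm\phi(e)<2d\}$ for $d=d_0,2d_0,4d_0,\dots$ up to $k$.

For a zone $Z$, let $q_Z$ be the restriction of $p$ to $Z$, normalized if nonzero. By Cauchy–Schwarz,

$$\cos^2(p,\chi^\sigma)\le\frac1{2\lambda m}\sum_Z\langle q_Z,\chi^\sigma\rangle^2. \tag{4}$$

Each $\chi_i$ has $O(d_0)$ edges in the central zone, so that zone contributes $O(kKB)$ to the sum.

In a zone with parameter $d$, each $\chi_i$ has $O(d)$ edges. The $\chi_i$ have disjoint supports, so $\sum_i\langle q,\chi_i\rangle^2=O(d)$ for every unit vector $q$ supported on the zone. Apply Corollary 9 to $\pm\phi$ with $a=1$, giving $\sigma$ to Alice. Bob's inputs do not depend on $\sigma$. For fixed shared randomness, his sample of $q_Z$ therefore takes at most $2^M$ values, where $M=O(K^2B^3k/d)$.

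Hoeffding's inequality and a union bound show that the maximum of $\langle q,\chi^\sigma\rangle^2$ over these values has expectation $O(d(M+1))$. The total variation error adds at most $4\|\chi^\sigma\|^2/n^2\le1$. Hence

$$\mathbb E\langle q_Z,\chi^\sigma\rangle^2=O(K^2B^3k).$$

Sum over the zones in (4), and use the angle bound to replace $\chi^\sigma$ by $g$. ∎

### A.4 The matching schemes

We let vertices act as processors, each simulated by an incident edge at constant overhead. Let $\Lambda_\ell$ be the lattice of vertices whose coordinates are multiples of $\ell$ in $[\ell,k-\ell]$.

**Lemma 10.** *Let $1\le\ell\le k/4$ be an integer and $B\ge3\log_2k$. In $O(\log k)$ rounds, every point of $\Lambda_\ell$ can send one bit to each of its lattice neighbors, whatever the errors.*

*Proof.* By symmetry it suffices to send horizontally. Index horizontal edges by their tails, $e=(i,j)$ and $f=(i',j')$. Let $\partial$ be the $(k-1)\times k$ difference matrix. For $1\le p<k$, the matrices $\partial^\top\partial$ and $\partial\partial^\top$ have eigenvalue $\mu_p=4\sin^2(\pi p/2k)$, with respective eigenvectors

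$$c_p(i)=\sqrt{2/k}\,\cos\big(\pi p(i-\tfrac12)/k\big),\qquad s_p(j)=\sqrt{2/k}\,\sin(\pi pj/k).$$

Also let $\mu_0=0$, with $c_0$ constant. Since $AA^\top=\partial^\top\partial\otimes I+I\otimes\partial^\top\partial$, the horizontal block of $P$ has eigenvectors $c_p\otimes s_{p'}$ and eigenvalues $\mu_p/(\mu_p+\mu_{p'})$. For $e\ne f$, it follows that

$$P_{ef}=\sum_{p\ge1}c_p(i)c_p(i')\,\mu_p(\mu_pI+\partial\partial^\top)^{-1}_{jj'}=-\sum_{p\ge1}s_p(j)s_p(j')\,\mu_p(\mu_pI+\partial^\top\partial)^{-1}_{ii'}.$$

Define $\theta>0$ by $2\cosh\theta=2+\mu_p$, so that $\theta\asymp p/k$. For $j\le j'$ and $i\le i'$, the two resolvent entries are

$$\frac{\sinh(\theta j)\sinh(\theta(k-j'))}{\sinh\theta\,\sinh(\theta k)}\qquad\text{and}\qquad\frac{\cosh(\theta(i-\frac12))\cosh(\theta(k-i'+\frac12))}{\sinh\theta\,\sinh(\theta k)}.$$

They are at most $C\theta^{-1}e^{-\theta|j-j'|}$ and $C\theta^{-1}e^{-\theta|i-i'|}$. With $d=\max(|i-i'|,|j-j'|)$, one of the two expansions gives

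$$|P_{ef}|\le\frac C{k^2}\sum_{p\ge1}pe^{-cpd/k}\le\frac C{d^2}. \tag{5}$$

Now let the tails of $e$ and $f$ be horizontal neighbors in $\Lambda_\ell$. Every term of the first expansion is nonnegative. For $k/(4\ell)\le p<k/\ell$ we have $\theta\ell\asymp1$, so $\mu_p$ times the resolvent entry is at least $c/\ell$. Pair each $p\in[k/(4\ell),k/(2\ell))$ with $2p$. There are at least $k/(8\ell)$ pairs, and $\cos^2x+\cos^22x\ge7/16$ for all $x$. Hence $P_{ef}\ge c/\ell^2$.

Activate the senders in one residue class modulo $J\ell$ in both coordinates, where $J\ge2$. Each puts $\pm1$ on its rightward edge, and all other entries of $v$ are zero. By (5), the other senders contribute at most $C\log k/(J\ell)^2$ at an intended receiver. For a suitable $J=O(\sqrt{\log k})$, this interference plus the error $k^{-3}$ is smaller than $c/\ell^2$. The sign of the received number is then the bit. Cycle through the $J^2$ classes and both directions. ∎

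Let $q=\lceil\sqrt k\rceil$. Starting from $[1,k]^2$, repeatedly split each box into four closed boxes by bisecting its sides at rounded midpoints. Stop after $H$ steps, where $H$ is largest with $(k-1)/2^H\ge100q$. Leaves have *height* $0$ and the root has height $H$. Each box $Q$ has a *leader*, a vertex nearest its center, and a perimeter $\partial Q$ of at most $4k$ vertices.

Assign each edge to one leaf containing it, and let $E_Q$ be the edges assigned to leaves below $Q$. A vertex meeting both $E_Q$ and its complement lies in $\partial Q$.

**Lemma 11.** *A sweep up or down this tree, with messages of $\tilde O(k)$ bits between parent and child leaders, takes $\tilde O(\sqrt k)$ rounds. In $O(\sqrt k)$ rounds, each leaf leader can exchange unlimited data with its edges.*

*Proof.* The second claim holds because leaves have diameter $O(q)$. For the first, it suffices to move $q^2$ bits between the leaders $a,a'$ of a box $Q$ and one child, simultaneously for all boxes of a given height.

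Let $L$ be the shorter side of $Q$; its two sides differ by at most $1$. Both leaders are at least $L/5$ from $\partial Q$. Let $\ell_*$ be the largest power of two with $\ell_*q\le L/20$, and define the arrays

$$\mathcal A(a,\ell)=\ell\big(\lfloor a/\ell\rfloor+\{0,\dots,q-1\}^2\big).$$

Spread the bits over $\mathcal A(a,1)$ by local messages. Move them through

$$\mathcal A(a,1),\ \mathcal A(a,2),\ \mathcal A(a,4),\dots,\ \mathcal A(a,\ell_*),\ \mathcal A(a',\ell_*),\dots,\ \mathcal A(a',1),$$

and gather them at $a'$. Consecutive arrays lie in a common lattice $\Lambda_\ell$, with corresponding points $O(q)$ lattice steps apart.

Perform each move in a horizontal phase followed by a vertical one. The bits occupy distinct points at the start of each phase and move at unit speed, so no two need the same directed link at once. All routes stay strictly inside $Q$, so different boxes do not conflict. By Lemma 10, the transfer takes $O(q\log^2k)$ rounds. ∎

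Put $\rho=1+1/(4H)$, so that $\rho^{2H}<2$.

**Proof of Theorem 6(a).** Let $W=\lceil2k^{c_0+1}\rceil$, which exceeds the optimal cost. Write $d_u$ for directed distance in $E_Q$ under costs $u\in\{0,\dots,W\}^{E_Q}$. Fix distance labels with $1+\varepsilon=\rho$ for each such $u$, and group the vectors $u$ by their labels on $\partial Q$. Choose a representative of each group in advance. Thus every $u$ has a representative $\hat u$, specified by $\tilde O(k)$ bits, whose distances between vertices of $\partial Q$ agree with those of $u$ within a factor $\rho$.

*Upward sweep.* A leaf sets $u_Q=w|_{E_Q}$. Any other box lets $u_Q$ be the concatenation of its children's representatives. Each non-root box sends $\hat u_Q$ to its parent.

A path in $E_Q$ between vertices on the children's perimeters splits into perimeter-to-perimeter paths within single children. By induction, at height $h$ these distances under $u_Q$ and under $w$ agree within a factor $\rho^h$. In particular, the root can compute

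$$\tau\triangleq\rho^{-H}d_{u_{\mathrm{root}}}(s,t)\ge\tfrac12d_w(s,t).$$

*Downward sweep.* The root sets $\pi(v)=\min\{\tau,\rho^{-H}d_{u_{\mathrm{root}}}(s,v)\}$. A box of height $h<H$ receives $\tau$ and $\pi|_{\partial Q}$, and sets

$$\pi(v)=\min\Big\{\tau,\ \min_{a\in\partial Q}\big[\pi(a)+\rho^{-h}d_{u_Q}(a,v)\big]\Big\},\qquad v\in Q.$$

This function increases by at most $\rho^{-h}u_Q(e)$ along each edge $e\in E_Q$. The same property at the parent shows that the received values satisfy

$$\pi(a')-\pi(a)\le\rho^{-h-1}d_{\hat u_Q}(a,a')\le\rho^{-h}d_{u_Q}(a,a'),\qquad a,a'\in\partial Q.$$

So the formula leaves the perimeter values unchanged. All values are at most $\tau$ and have denominator dividing $(4H+1)^H$, so the messages have $\tilde O(k)$ bits.

The leaves now hold one consistent potential with $\pi(s)=0$, $\pi(t)=\tau$ and $A^\top\pi\le w$. Replace $w$ by $\min\{W,\,w-A^\top\lceil\pi\rceil\}$, entrywise. The new costs are nonnegative integers with the same unique shortest path, whose cost has at least halved. After $O(\log k)$ repetitions that cost is zero.

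*Recovering the path.* Run one more upward sweep. Representatives preserve zero distances exactly, so the root knows which vertices on its children's perimeters are reachable from $s$ at zero cost. A vertex of a box $Q$ is so reachable exactly when it has zero distance within $E_Q$ from such a vertex of $\partial Q$. A downward sweep therefore identifies all these vertices, and likewise all vertices that reach $t$ at zero cost. The path $x^\star$ consists of the zero-cost edges with tail in the first set and head in the second. ∎

**Proof of Theorem 6(b).** Let $L_S=ADA^\top$ and $y=ADr$, so that $P_Sr=Dr-DA^\top L_S^\dagger y$. Put $\delta=k^{-c_0-6}$. For a leaf $Q$, let $M_Q$ be the Laplacian of $S\cap E_Q$ plus $\delta I$ on the vertices of $Q$. We pad matrices with zeros when adding them. The leaf matrices sum to $M=L_S+\delta\Gamma$, with $\Gamma$ diagonal and $I\preceq\Gamma\preceq4I$.

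With $F=DA^\top\Gamma^{-1/2}$, we have $DA^\top M^{-1}AD=F(F^\top F+\delta I)^{-1}F^\top$. Nonzero Laplacian eigenvalues of an unweighted graph on $k^2$ vertices are at least $k^{-4}$. This matrix is therefore within $4k^4\delta$ of the projection onto $\operatorname{Range}(F)$, which is $DA^\top L_S^\dagger AD$. As $\|r\|\le2k$, replacing $L_S^\dagger y$ by $M^{-1}y$ costs at most $8k^{-c_0-1}$.

*A preconditioner.* In an upward sweep, each non-root box computes the Schur complement $C_Q$ of $M_Q$ onto $\partial Q$. It sends a matrix $\hat C_Q$ with $C_Q\preceq\hat C_Q\preceq\rho C_Q$. Each parent defines its own $M_Q$ as the sum of the matrices received.

By induction, each $C_Q$ is a Laplacian plus a nonnegative diagonal, with $\delta I\preceq C_Q\preceq k^{O(1)}I$. Sparsifying the Laplacian and rounding all weights upward gives such a $\hat C_Q$, of the same form, with $\tilde O(k)$ bits.

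Let $\hat M_h$ be $M$ plus the sum of $\hat C_Q-C_Q$ over boxes of height less than $h$. By induction, for $h<H$ the Schur complement of $\hat M_h$ onto the height-$h$ perimeters is the sum of the $C_Q$ of height $h$. A padded Schur complement is dominated by the original matrix, so $\hat M_h\preceq\hat M_{h+1}\preceq\rho\hat M_h$. Hence $\hat M\triangleq\hat M_H$ satisfies $M\preceq\hat M\preceq2M$.

*The solve.* Block Gaussian elimination of $\hat M$, in order of height, uses exactly the matrices $M_Q$ held by the leaders. Given a right-hand side as a sum of leaf contributions, one upward elimination sweep and one downward substitution sweep apply $\hat M^{-1}$. Each message contains $O(k)$ numbers.

Starting from $u=0$, iterate $u\leftarrow u+\hat M^{-1}(y-Mu)$. The residual is a sum of leaf contributions, and each iteration at least halves the error in the $M$-norm. So $O(\log k)$ iterations suffice. The whole solve composes $O(\log^2k)$ affine maps of norm $k^{O(1)}$, so $O(\log^3k)$ bits per transmitted number keep the rounding error below $k^{-c_0-1}$. The leaves output $D(r-A^\top u)$. ∎
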